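# Statistically Consistent Observer Design for Visual Simultaneous Localisation and Mapping from Bearings Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for non-linear observers in Visual Simultaneous Localisation and Mapping (VSLAM) typically assume exact bearings and measured motion. This paper removes both assumptions. A calibrated camera moves in a bounded region and observes $n$ labelled, static, generic landmarks. The measurement errors are independent, bounded and unbiased in direction, but their law is unknown and they need not be small.

For $n\ge7$, and paths that are slow enough relative to the frame rate and do not concentrate on a cubic surface, we construct a recursive observer with $O(n)$ memory and cost per frame. From every initial state its map converges almost surely to the true map, up to similarity, with error $O(\sqrt{\log T/T})$ after $T$ frames. For $3\le n\le6$, no estimator can guarantee convergence under these assumptions. For $n\ge258$, a second observer, of linear cost but with an impractically large constant, attains the same rate for every bounded sequence of poses that gives each landmark positive average parallax. By contrast, bundle adjustment remains biased on an open set of eight-landmark scenes and poses, under arbitrarily small isotropic noise.

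## 1 Introduction

A basic question about any mapping system is whether its map becomes correct as the robot keeps looking. For linear Gaussian models, Dissanayake et al. [2] proved that the relative map does. With a single camera and no motion sensor the question is harder, because every frame introduces six new unknowns. Maximum likelihood can then converge to the wrong answer, as Neyman and Scott [4] showed in a general setting. The standard method, bundle adjustment [3], also needs a good initial guess and a memory that grows with time.

The non-linear observer community has addressed initialisation and cost. Van Goor et al. [1] used a symmetry group $\mathbf{VSLAM}_n(3)$ to design an observer of linear cost with almost semi-global convergence. Their theorem assumes exact bearings and velocities, although in their experiment the velocity is itself computed from noisy images. Later designs weaken the excitation requirement [5] or use inertial sensors [6, 7], again with convergence theorems for exact signals. The consistency of invariant Kalman filters [8] is a different property, concerning unobservable directions.

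In computer vision, Okatani and Deguchi [9] and Kanatani and Sugaya [10] analyse and correct the bias of maximum likelihood to leading order in small noise. Kukush et al. [11] give a consistent estimator in the opposite regime of two views and many points. For affine cameras the many-view problem reduces to subspace estimation [12]. We know of no earlier estimator proved to recover a fixed map from perspective views when the poses and the noise law are both unknown.

In this paper we construct such estimators. The starting point is that direction-unbiased noise acts, on average, as an element of the scaling subgroup of $\mathbf{VSLAM}_n(3)$. Multilinear relations that eliminate the unknown depths therefore eliminate the unknown noise as well. For generic landmarks, bounded motion and the noise model of Assumption 3.1, we prove the following.

- Seven landmarks suffice for almost sure convergence from every initial state, at linear cost, if the path is slow and exciting. The attitude may vary arbitrarily (Theorem 5.1).
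- Six landmarks do not suffice for this class of motions, even if the noise law is known (Theorem 6.2).
- With at least 258 landmarks, positive average parallax is the only further condition on the motion (Theorem 7.1). Triangulation from *known* poses already needs this condition to achieve the rate $T^{-1/2}$.

Several ingredients are classical. The six-point relation is due to Quan [13]. It is developed in [14, 15], and the ideal of such projective relations is determined in [16]. The absolute dual quadric was introduced into calibration by Triggs [17]. The eight-point algorithm, the twisted pair and cheirality are described in [18]. Correlating independent measurements to remove bias is the method of instrumental variables [19], which also underlies tensor moment methods [20]. The new geometric ingredients are a metric constraint that is multilinear in seven bearings, and a positivity construction that turns further landmarks into instruments for every motion.

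Section 2 collects notation and two standard tools, and Section 3 formulates the problem. Section 4 develops the multilinear relations, from which Section 5 builds the observer. Section 6 proves the lower bound, Section 7 treats arbitrary motions, and Section 8 compares with bundle adjustment. The results are asymptotic, and no claim is made about accuracy on short sequences.

## 2 Preliminaries

Write $[a,b,c]$ for the determinant of three vectors in $\mathbb R^3$, $\mathbf 1$ for a vector of ones, and
$$\varepsilon_T=\sqrt{\log T/T}.$$

A *form* in $m$ vectors is a multilinear map $(\mathbb R^3)^m\to\mathbb R$. It is *invariant* if it is unchanged when one rotation is applied to all its arguments. The invariant forms are spanned by products of inner products, with one determinant factor when $m$ is odd. For $m=1,\dots,7$ they form spaces of dimension $0,1,1,3,6,15,36$.

A property is *generic* if it holds outside a proper algebraic subset. A matrix that depends polynomially on parameters has locally constant rank at generic parameters. Its kernel and pseudo-inverse are smooth there.

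For a $3\times4$ matrix $C$, define $c(C)\in\mathbb R^4$ by
$$[CX,CY,CZ]=\det(X,Y,Z,c(C)).\tag{1}$$
The entries of $c(C)$ are signed maximal minors, and $c(C)$ spans $\ker C$ when $C$ has rank three. Given $X_1,\dots,X_m\in\mathbb R^4$, a form $F$ *realises* a polynomial $f(C)$ if $f(C)=F(CX_1,\dots,CX_m)$ for all $C$.

**Lemma 2.1.** *Suppose any four of the $X_i$ are independent. A homogeneous polynomial $f(C)$ of degree $m$ is realisable if, for every index set $\mathcal A$ with $1\le|\mathcal A|\le3$, it vanishes to order $|\mathcal A|$ along the subspace $\{C: CX_i=0,\ i\in\mathcal A\}$.*

*Proof.* Conca and Herzog [21, Lemma 3.2] prove that non-zero ideals generated by linear polynomials without constant term satisfy
$$I_1\cdots I_m=\bigcap_{\mathcal A\ne\emptyset}\Big(\sum_{i\in\mathcal A}I_i\Big)^{|\mathcal A|}.$$
Let $I_i$ be generated by the entries of $CX_i$. The degree $m$ part of the product consists of the realisable polynomials. For $|\mathcal A|\ge4$ the sum is the maximal ideal, and the corresponding condition holds by degree. ∎

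The *least-squares solution* of $Mu=0$ is a unit vector minimising $\|Mu\|$. The *numerical kernel* of $M$ at time $T$ is the span of its right singular vectors with singular value below $T^{-1/4}$. The next lemma is standard singular value perturbation theory [22].

**Lemma 2.2.** *Let $\bar M_T$ be bounded matrices that, for large $T$, have a common kernel $K$ and non-zero singular values bounded away from zero. If $M_T=\bar M_T+O(\varepsilon_T)$, then the numerical kernel of $M_T$ eventually has dimension $\dim K$ and is within $O(\varepsilon_T)$ of $K$. If $\dim K=1$, the least-squares solution is within $O(\varepsilon_T)$ of $K$.*

## 3 Problem Formulation

### 3.1 State Space

The landmarks $p=(p_1,\dots,p_n)$ are fixed points of $\mathbb R^3$. At times $t=0,1,2,\dots$ the camera has pose $P_t=(R_t,x_t)\in\mathbf{SE}(3)$. The poses form an unknown deterministic sequence. Random poses are covered by conditioning, provided Assumption 3.1 below holds given the whole sequence. The positions lie in a compact set $\mathcal D$ that contains no landmark.

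The *view* from a pose $P=(R,x)$ is the tuple $q(P)$ with
$$q_i(P)=R^\top(p_i-x).$$
The ranges are $r_i=\|q_i\|$ and the bearings are $y_i=q_i/r_i$.

Without a motion sensor, neither the reference frame nor the scale is observable. The error of an estimated map is therefore
$$d(\hat p,p)=\inf_{a>0,\ R\in\mathbf{SO}(3),\ b\in\mathbb R^3}\ \max_i\|aR\hat p_i+b-p_i\|.$$
One noisy frame cannot determine its own pose exactly, so our convergence statements concern the map. Poses can be computed by resection against it.

### 3.2 System Output

**Assumption 3.1.** The measurements $z_{i,t}\in\mathbb R^3$ are independent over $(i,t)$ and uniformly bounded, and
$$\mathbb E\,z_{i,t}=\lambda_{i,t}\,q_i(P_t),\qquad 0<\lambda_-\le\lambda_{i,t}\le\lambda_+.\tag{2}$$

The observer knows neither the $\lambda_{i,t}$ nor anything else about the laws, which may vary with landmark and time. The assumption allows:

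- rotationally symmetric noise on the sphere, of any spread, with mean cosine bounded below by a positive number;
- bounded zero-mean pixel noise of any covariance in a pinhole image;
- any fixed proportion below one of uniformly distributed outliers, or of independently missed detections recorded as $z_{i,t}=0$.

## 4 Symmetry of the Noisy Output

### 4.1 Noise as a Change of Depth

The group $\mathbf{VSLAM}_n(3)$ of [1] rotates and rescales each $q_i$ separately. A noise law that is equivariant under these rotations is symmetric about $y_i$, so its mean is parallel to $q_i$. Equation (2) says that the mean measurement differs from the true view by an element of the scaling subgroup. On forms, that subgroup acts by scalars.

All our observers are built from filters
$$H_t=H_{t-1}+\frac{1}{t+1}(u_t-H_{t-1}),\qquad H_0\text{ arbitrary},\tag{3}$$
where $u_t$ is a fixed array of polynomials in the measurements at times $t-1$ and $t$. Write $\bar H_T=\frac1T\sum_{t=1}^T\mathbb E u_t$.

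**Lemma 4.1.** *For every form $F$ in a set $\mathcal A$ of landmarks,*
$$\mathbb E F(z_t)=w_tF(q(P_t)),\qquad w_t=\prod_{i\in\mathcal A}\lambda_{i,t}.$$
*Moreover, $H_T=\bar H_T+O(\varepsilon_T)$ almost surely.*

*Proof.* The first claim follows from independence and multilinearity. For the second, $(T+1)H_T=H_0+\sum_{t=1}^Tu_t$. The terms with even $t$ are bounded and independent, as are those with odd $t$. Apply Hoeffding's inequality and the Borel–Cantelli lemma to each sum. ∎

### 4.2 Projective Coordinates

For an invertible $4\times4$ matrix $G$ and non-zero scalars $\alpha_i$, put
$$X_i=\alpha_iG\binom{p_i}{1},\qquad C=R^\top(I\ \ {-x})\,G^{-1},\qquad Q=G\,\mathrm{diag}(1,1,1,0)\,G^\top.$$
Then
$$CX_i=\alpha_iq_i,\qquad CQC^\top=I,\qquad c(C)=\frac{1}{\det G}\,G\binom x1.\tag{4}$$
The matrix $Q$ is the absolute dual quadric.

The $X_i$ and any positive multiple of $Q$ determine the map up to a similarity and a reflection. Let $\Lambda$ be the diagonal matrix of the three largest eigenvalues, let the columns of $U$ be corresponding orthonormal eigenvectors, and let $\pi$ be the remaining unit eigenvector. Set
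$$\hat p_i=\frac{\Lambda^{-1/2}U^\top X_i}{\pi^\top X_i}.\tag{5}$$
Write $G=(G_1\ \ g_4)$. Then $\pi^\top G_1=0$, so $X_i/\pi^\top X_i=(G_1p_i+g_4)/\pi^\top g_4$. Also, $\Lambda^{-1/2}U^\top G_1$ is a multiple of an orthogonal matrix. Thus $\hat p$ is similar to $p$ or to its mirror image. Since $(U\ \ \pi)^\top G$ is block triangular, the orientation is correct exactly when
$$\det(U\ \ \pi)\det G>0.\tag{6}$$

Both $U\Lambda^{-1/2}U^\top$ and $\pm\pi$ are smooth functions of a symmetric matrix near $Q$. Errors $O(\varepsilon_T)$ in $(X,Q)$ therefore produce errors $O(\varepsilon_T)$ in (5), up to an orthogonal transformation.

For generic landmarks we may choose *normalised coordinates*, in which $X_1,\dots,X_4$ are the standard basis, $X_5=\mathbf 1$, and the other $X_j$ are unit vectors. These are unique up to the sign of each $X_j$ with $j\ge6$. The entries of such an $X_j$ are non-zero and distinct, because no four landmarks are coplanar.

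### 4.3 Forms in Six Bearings

For $j\ge6$, define $\varphi^j\in\mathbb R^6$, indexed by the pairs $\{k,l\}\subset\{1,2,3,4\}$, by
$$\varphi^j_{kl}(z)=[z_a,z_b,z_5]\,[z_k,z_l,z_j],\qquad (a,b,k,l)\text{ an even permutation of }(1,2,3,4).$$
The following is Quan's relation [13], in the form that we need.

**Lemma 4.2.** *Let $\xi=X_j$ in normalised coordinates. The identity $s^\top\varphi^j(CX)=0$ holds for all $C$, or equivalently for all views, if and only if*
$$\xi_a(s_{kl}-s_{kb})=\xi_k(s_{al}-s_{ab})\quad\text{for all distinct }a,b,k,l.\tag{7}$$
*The solutions $s\perp\mathbf 1$ form a line, spanned by a unit vector $s^j$. For $s=s^j$, the linear equations (7) determine $\xi$ up to scale.*

*Proof.* By (1), $\varphi^j_{kl}=(c_l-c_k)(\xi_ac_b-\xi_bc_a)$ with $c=c(C)$. Equating the coefficient of $c_bc_l$ in $s^\top\varphi^j$ to zero gives (7).

Both $\mathbf 1$ and $(\xi_k\xi_l)$ solve (7). Subtracting a combination of them, we may assume $s_{12}=s_{13}=0$. The equation with $\{b,l\}=\{2,3\}$ gives $s_{24}=s_{34}$. The equation with $\{1,4\}$ gives $s_{24}/\xi_2=s_{34}/\xi_3$, so both entries vanish. The equations with $\{2,4\}$ and $\{3,4\}$ then give $-s_{14}/\xi_1=s_{23}/\xi_3=s_{23}/\xi_2$. Hence $s=0$, and the solution space has dimension two.

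Finally, for $s=s^j$, equation (7) in an unknown $\xi'$ reads $(\xi_l-\xi_b)(\xi'_a\xi_k-\xi'_k\xi_a)=0$. Thus $\xi'$ is parallel to $\xi$. ∎

On views, the functions $s^\top\varphi^j$ form a four-dimensional space of quadratic polynomials in $x$ that vanish at $p_1,\dots,p_5,p_j$. For generic landmarks these are all such polynomials.

### 4.4 Forms in Seven Bearings

The calibration equation $CQC^\top=I$ is quadratic in the camera, whereas Lemma 4.1 allows each bearing to be used only once. We now show that seven bearings are enough to extract $Q$.

Let $\mathcal V_X$ be the space of symmetric $4\times4$ matrices $v(c)$, with entries homogeneous cubics in $c\in\mathbb R^4$, such that
$$v(c)\,c=0,\qquad v(X_1)=\dots=v(X_7)=0.$$

**Lemma 4.3.** *For generic $X$ and each $v\in\mathcal V_X$ there is an invariant form $F_v$ in seven vectors such that*
$$F_v(CX_1,\dots,CX_7)=\operatorname{tr}\big(Q\,v(c(C))\big)\quad\text{whenever }CQC^\top=I.\tag{8}$$
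*The form $F_v$ is linear in $v$, depends smoothly on $X$, and does not depend on $Q$.*

*Proof.* For complex $C$ of rank three there is a unique symmetric $3\times3$ matrix $\omega(C)$ with
$$v(c(C))=C^\top\omega(C)\,C.$$
It is a regular function of $C$. The matrices of lower rank have codimension two, so $\omega$ extends to a polynomial, which is real and homogeneous of degree seven. Uniqueness gives
$$\omega(BC)=(\det B)^3B^{-\top}\omega(C)B^{-1}\quad\text{for invertible }B.\tag{9}$$
We check the conditions of Lemma 2.1 at a general point $C_0$ of each subspace and in a general direction $D$.

If $C_0X_a=0$, then $c(C_0)$ is parallel to $X_a$, so $\omega(C_0)=0$.

Suppose $C_0X_a=C_0X_b=0$. For $c=\tau X_a+\tau'X_b$, the restriction of the bilinear map $v(c)$ to $\operatorname{span}(X_a,X_b)$ annihilates $(\tau,\tau')$. It therefore equals $m(\tau,\tau')\,(\tau',-\tau)^\top(\tau',-\tau)$ with $m$ linear. Since $v(X_a)=v(X_b)=0$, we get $m=0$, and the restriction vanishes.

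By (9) we may assume that the last row of $C_0$ is zero. Then $C_0+\epsilon D=\mathrm{diag}(1,1,\epsilon)(C'+O(\epsilon))$, where $C'$ has rank three and $c(C')\in\operatorname{span}(X_a,X_b)$. Hence
$$\omega(C_0+\epsilon D)=\epsilon\,\omega_{33}(C')\,e_3e_3^\top+O(\epsilon^2).$$
Choose $u\in\operatorname{span}(X_a,X_b)$ with $C'u=e_3$. Then $\omega_{33}(C')=u^\top v(c(C'))u=0$, so $\omega$ vanishes to order two.

If $C_0$ annihilates three of the $X_i$, the same factorisation with $\mathrm{diag}(1,\epsilon,\epsilon)$ gives $\omega=O(\epsilon^4)$.

Thus $\operatorname{tr}\omega$ is realisable. It is rotation invariant by (9), so averaging over $\mathbf{SO}(3)$ gives an invariant realisation. Let $F_v$ be the one of least norm. It is given by a pseudo-inverse, so it is linear in $v$ and smooth at generic $X$. Finally, $\operatorname{tr}(Qv)=\operatorname{tr}(CQC^\top\omega)=\operatorname{tr}\omega$. ∎

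The forms $F_v$ that vanish on all views correspond to the subspace
$$K=\{v\in\mathcal V_X:\operatorname{tr}(Qv)\equiv0\}.$$

**Proposition 4.4.** *For generic landmarks, a symmetric matrix $Q'$ satisfies $\operatorname{tr}(Q'v)\equiv0$ for all $v\in K$ only if it is a multiple of $Q$.*

*Proof.* The statement does not depend on the coordinates, so take $G=I$. Then
$$v(x,1)=\begin{pmatrix}S&-Sx\\-x^\top S&x^\top Sx\end{pmatrix}.$$
This identifies $\mathcal V_X$ with the symmetric polynomial matrices $S(x)$ that vanish at $p_1,\dots,p_7$ and for which $S$, $Sx$ and $x^\top Sx$ have degree at most three. The subspace $K$ is given by $\operatorname{tr}S=0$. For $Q'=\begin{pmatrix}W&b\\b^\top&\gamma\end{pmatrix}$,
$$\operatorname{tr}(Q'v)=\operatorname{tr}(WS)-2b^\top Sx+\gamma\,x^\top Sx.$$

A symmetric matrix of cubics has 200 coefficients. The equation $v(c)c=0$ imposes at most 140 conditions, tracelessness at most 20, and each landmark at most five more. Hence $\dim K\ge5$.

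The quadratic polynomials vanishing at the seven landmarks have a basis $f_k=x^\top A_kx+2a_k^\top x+\text{const}$, $k=1,2,3$, with $A_k$ symmetric. Generically it can be chosen so that:

1. the polynomials $x^\top A_kx$ have no common non-zero complex root;
2. $\operatorname{tr}A_1=\operatorname{tr}A_2=0$ and $\operatorname{tr}A_3=1$;
3. $A_1$ and $A_2$ are invertible, and $A_1^{-1}a_1\ne A_2^{-1}a_2$.

Indeed, a general three-dimensional space of quadrics has such a basis. Over $\mathbb C$, a general such space consists of the quadrics through seven of its eight base points, so the conditions hold for generic landmarks.

*The entries $b$ and $\gamma$ vanish.* The matrix
$$S^\circ=f_1A_2-f_2A_1$$
belongs to $K$, since the quartic terms of $x^\top S^\circ x$ cancel. The hypothesis gives $f_1u_2=f_2u_1$, where
$$u_k=\operatorname{tr}(WA_k)-2b^\top A_kx+\gamma x^\top A_kx.$$
By condition 1, $f_1$ and $f_2$ are coprime, so $u_k=\gamma f_k$ for $k=1,2$. The linear terms give $b=-\gamma A_k^{-1}a_k$ for both $k$. Condition 3 forces $\gamma=0$ and $b=0$.

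*The block $W$ is scalar.* An element of $K$ of degree at most two can be written $S=\sum f_kB_k$ with constant symmetric $B_k$, and satisfies $\sum(x^\top A_kx)(x^\top B_kx)=0$. By condition 1 the $x^\top A_kx$ are a regular sequence, so they have only the Koszul relations. Hence $B_k=\sum_l m_{kl}A_l$ with $(m_{kl})$ skew. Tracelessness gives $m_{k3}=0$, so $S$ is a multiple of $S^\circ$.

The cubic parts $S_3$ of elements of $K$ therefore form a space of dimension at least four. They satisfy
$$S_3(x)x=0,\qquad\operatorname{tr}S_3(x)=0,\qquad\operatorname{tr}(WS_3(x))=0.$$
Suppose $W$ is not scalar. For general $x$ its restriction to $x^\perp$ is not scalar, and these equations confine $S_3(x)$ to a line. By unique factorisation, all the $S_3$ are then polynomial multiples of one homogeneous symmetric matrix $S'\neq0$ with $S'x=0$.

Such an $S'$ cannot be constant. Nor can it be linear, because a three-index tensor that is symmetric in its first two indices and skew in its last two is zero. Thus $\deg S'\ge2$, and its cubic multiples span at most three dimensions. This is a contradiction. ∎

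## 5 Observer Design

### 5.1 Observer State

Let $\psi(z)\in\mathbb R^{36}$ list the values of an orthonormal basis of the invariant forms in $z_1,\dots,z_7$. We identify an invariant form with its coefficient vector. The observer runs the filter (3) with the following inputs.

| State | Input $u_t$ | Size |
|---|---|---|
| $H^j$, $6\le j\le n$ | $\varphi^j(z_t)\,\varphi^j(z_{t-1})^\top$ | $6\times6$ |
| $H^0$ | $\psi(z_t)\,\psi(z_{t-1})^\top$ | $36\times36$ |
| $H^*$ | $\psi(z_t)\,\varphi^6(z_{t-1})^\top$ | $36\times6$ |

It stores $36(n+37)$ numbers and the previous frame. The delay makes the two factors in each input independent.

### 5.2 Map Estimate

The map is read from the state in four steps.

1. For each $j\ge6$, let $\hat s^j\perp\mathbf 1$ be the least-squares solution of $s^\top H^j=0$. Let $\hat X_j$ be the least-squares solution of (7) with $s=\hat s^j$. Give $\hat X_1,\dots,\hat X_5$ their normalised values.
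2. Let $\hat K$ be the numerical kernel of $v\mapsto F_v^\top H^0$ on $\mathcal V_{\hat X}$. Let $\hat Q$ be the least-squares solution of the coefficient equations $\operatorname{tr}(Q'v)\equiv0$, as $v$ runs over an orthonormal basis of $\hat K$. Choose its sign so that $\operatorname{tr}\hat Q\ge0$.
3. Compute $\hat p$ from $(\hat X,\hat Q)$ by (5).
4. Let $\mathcal Z(\hat p)\subset\mathbb R^{36}\times\mathbb R^6$ be the space of pairs $(F,s)$ such that $F=s^\top\varphi^6$ on all views of $\hat p$. Let $\chi$ be the sum of $F^\top H^*s$ over an orthonormal basis of this space. If $\chi<0$, replace $\hat p$ by $-\hat p$.

If a step is undefined, the output is arbitrary. The update and the read-out together consist of $O(n)$ linear algebra operations of fixed size.

### 5.3 Convergence

Let $\|f\|$ be the Euclidean norm of the coefficients of a polynomial. Fix $L>0$ such that
$$|f(x)|\,|f(x)-f(x')|\le L\|f\|^2\|x-x'\|$$
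for all $x,x'\in\mathcal D$ and all $f$ of degree at most three.

**Theorem 5.1.** *Let $n\ge7$, let $p$ be generic, and let Assumption 3.1 hold. Assume that there is $\mu>0$ such that, for all large $T$,*
$$\frac1T\sum_{t=1}^Tf(x_t)^2\ge\mu\|f\|^2\quad\text{for all polynomials $f$ of degree at most three},\tag{10}$$
*and that for all $t$,*
$$\|x_t-x_{t-1}\|\le\delta<\frac\mu L\Big(\frac{\lambda_-}{\lambda_+}\Big)^{14}.\tag{11}$$
*Then, for every sequence of attitudes and every initial observer state,*
$$d(\hat p_T,p)=O\big(\sqrt{\log T/T}\big)\quad\text{almost surely}.$$

Conditions (10) and (11) hold when a smooth closed curve that lies on no cubic surface is traversed repeatedly at constant speed and sampled fast enough. Only the ratio $\lambda_-/\lambda_+$ enters (11), so attenuating all measurements equally does not change the required frame rate.

*Proof.* We first show that the delayed correlations are positive, and then follow the error through the four steps. Throughout, we work on the event of probability one given by Lemma 4.1.

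Let $w_t$ and $w'_t$ be the weights of two sets of $k$ and $k'$ landmarks, with $k,k'\in\{6,7\}$. For $\deg f\le3$ and large $T$, conditions (10) and (11) give
$$\frac1T\sum_{t=1}^Tw_tw'_{t-1}f(x_t)f(x_{t-1})\ge\big(\lambda_-^{k+k'}\mu-\lambda_+^{k+k'}L\delta\big)\|f\|^2\ge c_0\|f\|^2\tag{12}$$
for some $c_0>0$.

*Step 1.* On views, $s^\top\varphi^j$ is a quadratic polynomial $f_s(x)$, independent of the attitude. Lemmas 4.1 and 4.2 give $(s^j)^\top\bar H^j_T=0$. On the orthogonal complement of $\mathbf 1$ and $s^j$ the map $s\mapsto f_s$ is injective, so (12) bounds $s^\top\bar H^j_Ts$ below by a positive multiple of $\|s\|^2$.

Lemma 2.2 gives $\hat s^j=\pm s^j+O(\varepsilon_T)$. Applied to (7), it then gives $\hat X_j=\pm X_j+O(\varepsilon_T)$. Each of the finitely many sign choices is a valid set of normalised coordinates, so we may suppress the signs.

*Step 2.* By (4) and (8), the value of $F_v$ on views is a polynomial in $x$ of degree at most three. It is zero exactly when $v\in K$. By (12), the map $v\mapsto F_v^\top\bar H^0_T$ has kernel $K$, and its other singular values are bounded away from zero.

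The space $\mathcal V_X$ and the forms $F_v$ depend smoothly on $X$. In a smooth orthonormal basis, the map used by the observer therefore differs from this one by $O(\varepsilon_T)$. Hence $\hat K$ is within $O(\varepsilon_T)$ of $K$. Proposition 4.4 and Lemma 2.2 give $\hat Q=Q/\|Q\|+O(\varepsilon_T)$.

*Step 3.* By Section 4.2, there is a fixed $a>0$ such that, after a rotation and a translation, $\hat p=\pm ap+O(\varepsilon_T)$.

*Step 4.* The space $\mathcal Z$ is unchanged by rigid motions of the map and is smooth near $\pm ap$. The views of $-p$ are the negatives of those of $p$. Since $F$ has odd degree and $\varphi^6$ has even degree, negating the map negates $\chi$. It remains to show that $\chi$, evaluated at $ap$ and $\bar H_T^*$, has a positive lower bound.

A pair $(F,s)$ lies in $\mathcal Z(ap)$ exactly when $s^\top\varphi^6=aF$ on views of $p$. In that case $f(x)=F(q(P))$ is quadratic, and (12) gives $F^\top\bar H^*_Ts\ge ac_0\|f\|^2$. So it suffices to find one pair with $f\ne0$.

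In the notation of Proposition 4.4, the matrix $f_1A_3-f_3A_1$ lies in $\mathcal V_X$ and has trace $f_1$. By Lemma 4.3, $f_1$ is the value of an invariant form in seven bearings. It vanishes at $p_1,\dots,p_6$, so $af_1=s^\top\varphi^6$ for some $s$. Step 4 therefore selects the correct orientation for all large $T$. ∎

## 6 Necessity of Seven Landmarks

**Lemma 6.1.** *For six generic landmarks, the only invariant forms in all six vectors that vanish on every view are the multiples of $(s^6)^\top\varphi^6$. No non-zero invariant form in a proper subset of the vectors does so.*

*Proof.* The form $(s^6)^\top\varphi^6$ is non-zero, since otherwise every $\xi$ would solve (7). Rank is lower semicontinuous, so it suffices to exhibit enough independent polynomials at one configuration. Take the octahedron $\pm e_1,\pm e_2,\pm e_3$ and write $\varrho=\|x\|^2$. In this proof $x_1,x_2,x_3$ are the coordinates of $x$.

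The fifteen products of inner products are $(\varrho-1)^3$, the six polynomials $(\varrho-1)(\varrho^2-(x_i\pm x_j)^2)$, and the eight polynomials
$$(\varrho-u_1+u_2)(\varrho-u_2+u_3)(\varrho-u_3+u_1),\qquad u_i=\pm x_i.$$
Taking signed sums, their span contains
$$(\varrho-1)^3,\quad(\varrho-1)\varrho^2,\quad(\varrho-1)(\varrho^2-x_i^2-x_j^2),$$
$$(\varrho-1)x_ix_j,\quad\varrho\,x_ix_j,\quad x_i(x_j^2-x_k^2),$$
for $\{i,j,k\}=\{1,2,3\}$. Sorting by parity in the coordinates shows that these 14 polynomials are independent.

For the five points $\pm e_1,\pm e_2,e_3$, products of a determinant and an inner product span a space containing
$$x_1(\varrho-1),\quad x_2(\varrho-1),\quad x_3(\varrho-x_3),\quad x_1x_3,\quad x_2x_3,$$
and $(1-x_1-x_2-x_3)(\varrho+x_1+x_2)$. The first five are independent, and only the last contains the monomial $x_1x_2$.

The four points $\pm e_1,\pm e_2$ give the three independent polynomials $(\varrho-1)^2$ and $\varrho^2-(x_1\pm x_2)^2$. Smaller subsets are immediate. ∎

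Consider measurements on the unit sphere with density
$$\frac{1+\kappa\,z^\top y_i}{4\pi},\qquad0<\kappa<1.\tag{13}$$
They satisfy Assumption 3.1 with $\lambda_i=\kappa/(3r_i)$.

**Theorem 6.2.** *Let $3\le n\le6$, let $p$ be generic, and let the noise have the law (13). Let $\bar x_t$ be any sequence in a compact set containing no landmark, and let $\eta>0$. There is a map $p'$, arbitrarily close to $p$ but with different distance ratios, with the following property. For two suitable random pose sequences, both with positions within $\eta$ of $\bar x_t$, the maps $p$ and $p'$ generate measurement sequences with the same law.*

*Consequently, no estimator converges, even in probability, for all generic $n$-landmark maps and all motions satisfying (10) and (11).*

*Proof.* By adding landmarks we may assume $n=6$, provided that $p'$ changes the shape of the first three. Reduce $\eta$ so that the balls $B_t$ of radius $\eta$ about $\bar x_t$ stay uniformly away from the landmarks. We draw the poses independently, with uniformly distributed attitudes.

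Expand the product of the densities (13) and average over the attitude. This projects each tensor $\bigotimes_{i\in\mathcal A}y_i$ onto its invariant part. The law of a frame is therefore determined by the mean of the vector
$$m_p(x)=\Big(F(q)\Big/\prod_{i\in\mathcal A}r_i\Big)_{\mathcal A,F}.$$
Here $\mathcal A$ runs over all subsets of the landmarks, and $F$ over a basis of the invariant forms in $\mathcal A$. The empty set contributes the constant $1$.

The $r_i^2$ are distinct irreducible polynomials in $x$. The products $\prod_{i\in\mathcal A}r_i$ are thus linearly independent over the rational functions, on any open ball. A linear relation among the entries of $m_p$ therefore splits into one relation for each $\mathcal A$. By Lemma 6.1, the values of $m_p$ on any ball span exactly the hyperplane $\mathcal H$ defined by $s^6$.

Let $p'$ be the image of $p$ under an affine map, close to the identity, that changes the shape of the first triangle. The normalised coordinates, and hence $s^6$, are unchanged. Since $p'$ is still generic, the values of $m_{p'}$ span the same hyperplane.

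Write $\langle\cdot\rangle_t$ for the average over $B_t$. The matrix $\Gamma_t=\langle m_{p'}m_{p'}^\top\rangle_t$ is positive definite on $\mathcal H$. By compactness this holds uniformly in $t$ and in $p'$ near $p$. Taking the inverse on $\mathcal H$, define
$$\rho_t(x)=1+m_{p'}(x)^\top\Gamma_t^{-1}\big(\langle m_p\rangle_t-\langle m_{p'}\rangle_t\big).$$
For $p'$ close enough to $p$, every $\rho_t$ is positive on $B_t$. Moreover, $\langle\rho_tm_{p'}\rangle_t=\langle m_p\rangle_t$, and the constant entry shows that $\rho_t$ is a probability density relative to the uniform law.

Draw $x_t$ uniformly from $B_t$ for the map $p$, and with density $\rho_t$ for $p'$. The two measurement sequences then have the same law.

For the last claim, let $\bar x_t$ move slowly around a closed curve that lies on no cubic surface. For small $\eta$, every realisation of either motion satisfies (10) and (11). A convergent estimator would have distance ratios tending in probability to two different limits under one law. ∎

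The construction uses the freedom of attitude that Theorem 5.1 allows. We make no claim about six landmarks when the attitude is also constrained.

## 7 Observer Design for Arbitrary Motions

Theorem 5.1 excludes planar paths and fast motion. Both restrictions disappear when there are enough landmarks, because other landmarks in the same frame can replace the previous frame as instruments.

The motion has *positive average parallax* if, for every $i$,
$$\liminf_{T\to\infty}\ \min_{\text{lines }\ell\ni p_i}\ \frac1T\sum_{t=1}^T\operatorname{dist}(x_t,\ell)^2>0.\tag{14}$$
This is the counterpart of the persistence of excitation condition in [1]. It holds, for example, if the camera alternates between two positions whose baseline contains no landmark.

The condition cannot be dropped, even when the poses are known. Moving $p_i$ a small distance $h$ along $\ell$ changes its bearing by $O(h\operatorname{dist}(x_t,\ell))$. Under (13), the Kullback–Leibler divergence between the two measurement laws is then $O(h^2\sum_t\operatorname{dist}(x_t,\ell)^2)$. If (14) fails, displacements much larger than $T^{-1/2}$ are undetectable along a subsequence of times. The same bound shows that displacements $o(T^{-1/2})$ are always undetectable, so our rate is optimal up to the logarithm.

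**Theorem 7.1.** *Let $n\ge258$. There is an observer, consisting of $O(n)$ filters (3) of fixed size, with the following property. For generic $p$, every pose sequence with positions in $\mathcal D$ that satisfies (14), every noise satisfying Assumption 3.1, and every initial state,*
$$d(\hat p_T,p)=O\big(\sqrt{\log T/T}\big)\quad\text{almost surely}.$$
*Its read-out solves $O(n)$ least-squares problems and one further minimisation, all of fixed size.*

The fixed sizes are far too large for implementation, and the number 258 has not been optimised. The proof rests on a supply of positive realisable polynomials.

**Lemma 7.2.** *Consider $m$ generic landmarks.*

*(a) Let $g$ be homogeneous of degree $e\ge2$ and vanish at $X_1,\dots,X_m$. Then $g(c(C))f(C)$ is realisable for every homogeneous $f$ of degree $m-3e\ge0$.*

*(b) If $m\le\binom{k+2}3$, the polynomials in $x$ of degree at most $k$ that vanish at the landmarks have no other common zero.*

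*Proof.* (a) If $CX_i=0$, then $c(C)$ is a multiple of $X_i$, so $g(c(C))=0$. The minors $c(C)$ vanish on matrices of rank two, and vanish to order two on matrices of rank one. Hence $g(c(C))$ vanishes there to orders at least two and four respectively. Apply Lemma 2.1.

(b) There are polynomials $g_i$ of degree at most $k-1$ with $g_i(p_j)=\delta_{ij}$. Given a further point $x$, choose affine functions $l_i$ with $l_i(p_i)=1$ and $l_i(x)=0$. Then $1-\sum l_ig_i$ vanishes at the landmarks and equals one at $x$. ∎

*Proof of Theorem 7.1.* We first construct filters whose ranges recover the span of the true views. We then recover the projective coordinates, and finally the metric and the orientation.

**Filters.** Let $Z^{\mathcal A}_t=\bigotimes_{i\in\mathcal A}z_{i,t}$. For each set $\mathcal A$ used below, which has at most 102 elements, fix a disjoint set $\mathcal B$ of $|\mathcal A|+54$ landmarks. This is possible because $n\ge258$. Let $H^{\mathcal A}$ be the filter with input $Z^{\mathcal A}_t(Z^{\mathcal B}_t)^\top$. One further filter $H^+$ has input $Z_t^{\{1,\dots,45\}}$.

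Work on the event given by Lemma 4.1. It suffices to show that every sequence of times tending to infinity has a subsequence along which $d=O(\varepsilon_T)$. We may therefore assume that the empirical distribution of the poses converges to a measure $\nu$, and that its finitely many weighted versions converge too. The weights are bounded above and below, so all these limits have the same support. By (14), the positions in that support do not lie on one line through a landmark. In particular, there are at least two of them.

Let $\bar H^{\mathcal A}_\infty$ be the limit of $\bar H_T^{\mathcal A}$. We claim that
$$\operatorname{range}\bar H^{\mathcal A}_\infty=\operatorname{span}\Big\{\bigotimes_{i\in\mathcal A}q_i(P):P\in\operatorname{supp}\nu\Big\}.\tag{15}$$
One inclusion is clear. For the other, let $F$ be a form with $F^\top\bar H_\infty^{\mathcal A}=0$. Take $G=I$ and $\alpha_i=1$, and put $f(C)=F((CX_i)_{i\in\mathcal A})$.

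Let $\sigma$ be the sum of squares of a basis of the homogeneous polynomials of degree nine vanishing on $\mathcal B$. Since $|\mathcal B|\le156\le\binom{11}3$, Lemma 7.2(b) shows that $\sigma(x,1)>0$ on $\mathcal D$. By Lemma 7.2(a), some form $F'$ in $\mathcal B$ realises $\sigma(c(C))f(C)$. Therefore
$$0=F^\top\bar H^{\mathcal A}_\infty F'=\int\sigma f^2\,d\nu',$$
where $\nu'$ is the relevant weighted limit. Hence $f=0$ on the support, which proves (15).

**Projective coordinates.** Consider two views $y_i=CX_i$ and $y'_i=C'X_i$, not normalised to unit length. Suppose first that their centres are distinct. Their fundamental matrix $E$ is, up to scale, the unique matrix with $(CX)^\top EC'X=0$ for all $X$ [18].

For any eight landmarks, the signed maximal minors of the $8\times9$ matrix with rows $y_i\otimes y_i'$ form a multiple of $E$. This multiple is multilinear in each view. It is non-zero for some eight of any ten landmarks. Indeed, a matrix that annihilates all ten rows defines a quadric through ten generic points, which must vanish identically, so the ten rows have rank eight. If the centres coincide, the minors are all zero.

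For parameters $u,u',u''\in\mathbb R^3$ and $Y,Y'\in\mathbb R^{3\times3}$, put $l=Eu$ and $l'=E^\top(l\times u')$, and define
$$\beta(y,y')=(l'^\top y')\,Yy+(l^\top u'')(l^\top y)\,Y'y'.$$
This is bilinear in $(y,y')$ and homogeneous quadratic in $E$. The lines $l$ and $l'$ are images of one plane through the baseline. Thus $l^\top CX=\ell(X)$ and $l'^\top C'X=a\,\ell(X)$ for a linear function $\ell$ and a scalar $a$, and
$$\beta(CX,C'X)=\ell(X)\,C''X,\qquad C''=aYC+(l^\top u'')Y'C'.$$
For general $u,u',u''$, the scalars $a$ and $l^\top u''$ are non-zero, and $\ell$ vanishes at no landmark off the baseline. As $Y$ and $Y'$ vary, $C''$ then ranges over all $3\times4$ matrices.

Apply $\varphi^j$ to the six vectors $\beta(y_i,y'_i)$, $i=1,\dots,5,j$. The result has degree twelve in $E$. Polarise it, and substitute the minors of twelve disjoint sets of eight other landmarks. This gives a vector $\Phi\in\mathbb R^6$ that is bilinear in $\bigotimes_{\mathcal A}y_i$ and $\bigotimes_{\mathcal A}y_i'$, where $|\mathcal A|=102$. On every pair of views, $\Phi$ is a multiple of some $\varphi^j(C''X)$, so $(s^j)^\top\Phi=0$.

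The observer forms the linear system $s^\top\Phi=0$ in $s\perp\mathbf 1$. It includes:

- every choice of the twelve sets from a fixed pool of 98 other landmarks;
- every coefficient of $\Phi$ as a polynomial in the parameters;
- every pair of columns of $H^{\mathcal A}$ as the two arguments.

With $\bar H_T^{\mathcal A}$ in place of $H^{\mathcal A}$, the vector $s^j$ solves this system for every $T$.

Suppose that some baseline joining two positions in $\operatorname{supp}\nu$ misses $p_1,\dots,p_5,p_j$. Twelve disjoint sets with non-zero minors can be chosen in turn from the pool, since ten landmarks remain at the last choice. By (15), any solution of the limiting system annihilates $\varphi^j(C''X)$ for every $C''$. Lemma 4.2 shows that it is a multiple of $s^j$.

To guarantee such baselines, the observer tries every choice of five of the first eleven landmarks in the role of $p_1,\dots,p_5$. If the positions in the support are collinear, their line misses every landmark. Otherwise, take three non-collinear positions. Their three baselines contain at most six landmarks, and no landmark lies on all three. In either case some choice of five works for every $j$.

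The observer selects the choice that maximises the minimum over $j$ of the second smallest singular value of the system. That value is eventually bounded away from zero. Pass to a further subsequence on which the choice and the signs are fixed. Lemmas 2.2 and 4.2 then give $\hat X=X+O(\varepsilon_T)$. A bounded number of filters is used for each $j$.

**Metric and orientation.** Let $\mathcal A=\{1,\dots,14\}$, and let $g$ run over an orthonormal basis of the homogeneous quartics vanishing at $\hat X_1,\dots,\hat X_{14}$. For symmetric $Q'$, Lemma 7.2(a) realises the entries of
$$g(c(C))\,(CQ'C^\top)_0,$$
where the subscript denotes the traceless part. Let $M_TQ'$ collect the vectors $F^\top H_T^{\mathcal A}$ for the least-norm realisations $F$.

Similarly, let $\sigma$ now be the sum of squares of an orthonormal basis of the sextics vanishing at $\hat X_1,\dots,\hat X_{45}$. For $\pi'\in\mathbb R^4$ and $c=c(C)$, the entries of $\sigma(c)(\pi'^\top c)\,cc^\top$ are realisable. Let $N_T(\pi')$ be the matrix obtained by applying their least-norm realisations to $H^+_T$.

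The observer chooses $(\hat Q,\hat\pi)$ to minimise
$$\|M_TQ'\|+\operatorname{dist}\big(N_T(\pi'),\{N\succeq0\}\big)\tag{16}$$
over the compact set defined by $Q'\succeq0$, $Q'\pi'=0$ and $\|Q'\|=\|\pi'\|=1$.

Let $\bar M_T$ and $\bar N_T$ be the same maps computed from $X$ and the mean filter states. They differ from $M_T$ and $N_T$ by $O(\varepsilon_T)$. Scale $Q$ to unit norm and let $\pi$ be a unit vector in its kernel. Then $\bar M_TQ=0$. By (4),
$$\bar N_T(\pi)=\frac{\pi^\top g_4}{\det G\,\prod_{i\le45}\alpha_i}\cdot\frac1T\sum_{t=1}^Tw_t\,\sigma(c_t)\,c_tc_t^\top,\qquad c_t=c(C_t).\tag{17}$$
Here $\sigma(c_t)$ is bounded away from zero by Lemma 7.2(b), since $45\le56$. Fix the sign of $\pi$ so that (17) is positive semidefinite. The cost (16) at $(Q,\pi)$, and hence its minimum, is $O(\varepsilon_T)$.

We show that $(Q,\pi)$ is the only zero of the limiting cost. By (15) and Lemma 7.2(b), with $14\le20$, the equation $\bar M_\infty Q'=0$ means that $CQ'C^\top$ is scalar throughout the support. Use Euclidean coordinates in which two positions of the support are $\pm a$, and write $Q'$ in blocks as in Proposition 4.4. The matrix
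$$W-xb^\top-bx^\top+\gamma xx^\top$$
is scalar at $x=\pm a$. This forces $b=0$ and, for some scalar $\rho$,
$$Q'=\begin{pmatrix}\rho I-\gamma aa^\top&0\\0&\gamma\end{pmatrix}.\tag{18}$$

A non-zero singular positive semidefinite matrix of this type has either $\gamma=0$ or $\rho=\gamma\|a\|^2>0$. In the first case $Q'=Q$, and (17) excludes $\pi'=-\pi$.

The second case is the twisted pair. Here $\gamma(xx^\top-aa^\top)$ must be scalar on the support, so the only positions are $\pm a$. The kernel vector $\pi'$ is parallel to $(a,0)$, and $\pi'^\top c$ takes opposite signs at these two positions. Their vectors $c$ are independent, so $\bar N_\infty(\pi')$ is indefinite and the cost is positive.

By compactness, $(\hat Q,\hat\pi)\to(Q,\pi)$. To obtain the rate, note that a singular matrix near $Q$ satisfies $\gamma=b^\top W^{-1}b=O(\|Q'-Q\|^2)$. By (18), $\ker\bar M_\infty$ meets the hyperplane $\gamma=0$ only in the line through $Q$. Thus $\bar M_\infty$ is injective on the tangent space at $Q$ to the singular matrices of unit norm. It follows that
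$$\|\hat Q-Q\|=O\big(\|\bar M_T(\hat Q-Q)\|\big)=O(\varepsilon_T).$$

Finally, $\pi^\top X_i=\alpha_i\pi^\top g_4$ and 45 is odd. By (17), the sign of $\det G$ equals the sign of $\prod_{i\le45}\pi^\top X_i$. The observer estimates this sign from $\hat\pi$ and $\hat X$, correctly for large $T$. It chooses $U$ according to (6) and outputs (5). This gives $d(\hat p_T,p)=O(\varepsilon_T)$. ∎

## 8 Comparison with Bundle Adjustment

Let $h(P,p)\in\mathbb R^{3n}$ list the bearings. Bundle adjustment minimises
$$J_T(p')=\frac1T\sum_{t=1}^T\inf_P\|z_t-h(P,p')\|^2.$$
The link between its bias and curvature is due to earlier work [9]. The following example verifies that the bias persists as frames accumulate. Take
$$z_{i,t}=\cos\theta\;y_i(P_t)+\sin\theta\;\zeta_{i,t},$$
with the $\zeta_{i,t}$ independent and uniform on the unit circle perpendicular to the bearing.

**Proposition 8.1.** *There are non-empty open sets of eight-landmark maps and of poses, and constants $c_1,\theta_0>0$, with the following property. Let $p$ and all the $P_t$ belong to these sets, and let $0<\theta<\theta_0$. Almost surely, for all large $T$, every local or global minimiser $p'$ of $J_T$ satisfies $d(p',p)\ge c_1\theta^2$.*

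*Proof.* First place the landmarks at the vertices $(\pm a_1,\pm a_2,\pm a_3)$ of a box inscribed in the unit sphere, other than a cube, and place the camera at the identity. A velocity $(\Omega,V)$ moves the bearings by $y_i\times\Omega-\Pi_iV$, where $\Pi_i=I-y_iy_i^\top$. The induced metric on poses is block diagonal, with both blocks equal to
$$D=8\big(I-\mathrm{diag}(a_1^2,a_2^2,a_3^2)\big)\succ0.$$
The bearing tuples from nearby poses therefore form a smooth six-dimensional manifold $\mathcal M\subset\mathbb R^{24}$.

Any pose with nearly these bearings sees opposite vertices in nearly opposite directions. It is then close to all four diagonals, and hence close to the identity. Each summand of $J_T$ is thus the squared distance to a smooth manifold, and is smooth in $(z_t,p')$ nearby.

Put $\eta_i=\Pi_iD^{-1}y_i$. The vector $\eta=(\eta_i)$ is non-zero because the box is not a cube. It is normal to $\mathcal M$, because $\sum\eta_i=0$ and $\sum\eta_i\times y_i=0$.

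Along a pure rotation, the component of $\ddot y_i$ tangent to the sphere is $(\Omega^\top y_i)\Pi_i\Omega$. Along a pure translation it is $-2(V^\top y_i)\Pi_iV$. Summing over an orthonormal basis of velocities, the second fundamental form $\mathrm{II}$ of $\mathcal M$ satisfies
$$\langle\operatorname{tr}\mathrm{II},\eta\rangle=-\|\eta\|^2.$$

Vary the landmarks in the direction $\eta$. The derivative of one summand is $-2\langle z-h(\hat P,p),\eta(\hat P)\rangle$. Here $\hat P$ is the fitted pose, and $\eta(P)$ is the normal part of the induced variation of the bearings, which equals $\eta$ at the identity.

Split $\zeta$ into its components $\tau$ and $\tau^\perp$, tangent and normal to $\mathcal M$. Expanding in $\theta$ gives
$$\langle z-h(\hat P,p),\eta(\hat P)\rangle=\theta\langle\tau^\perp,\eta\rangle+\theta^2\Big(\langle\tau^\perp,\mathrm D\eta[\tau]\rangle-\tfrac12\langle\mathrm{II}(\tau,\tau),\eta\rangle\Big)+O(\theta^3).$$
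The two components have mean zero and are uncorrelated, and $\tau$ has covariance $\frac12I$ on the tangent space. The expected derivative is therefore
$$\tfrac12\theta^2\langle\operatorname{tr}\mathrm{II},\eta\rangle+O(\theta^3)=-\tfrac12\theta^2\|\eta\|^2+O(\theta^3).$$

The same expansion holds uniformly for nearby maps and poses, and its leading coefficient stays negative by continuity. By the strong law of large numbers, $\|\nabla J_T(p)\|$ is eventually at least a positive multiple of $\theta^2$. The second derivatives of $J_T$ are uniformly bounded near $p$, so there is no stationary point within $c_1\theta^2$ of $p$. The claim follows because $J_T$ is invariant under similarities. ∎

These open sets contain generic maps and motions satisfying (10) and (11). On such data the observer of Section 5 converges to the true map, while bundle adjustment does not, however it is initialised.

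## 9 Conclusion

This paper shows that a generic static map can be recovered, up to similarity and with vanishing error, from noisy bearings alone. The errors must be independent, bounded and unbiased in direction, but no motion sensor, noise calibration or initial guess is required. For slow, exciting paths in a bounded region, with unrestricted attitude, seven landmarks are necessary and sufficient. With at least 258 landmarks, positive average parallax suffices for every bounded motion. The observer for this second case is of theoretical interest only, and finding a compact one remains open.
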